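# Doubly Exponential Stability Constants for Low-Rank Semidefinite Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong, Sun and Xiu showed that an $s$-semigood linear transformation on $n\times n$ symmetric matrices gives stable semidefinite recovery, with three constants of unspecified size. We determine how large these constants can be for integer coefficients of absolute value at most $n^4$, with noise measured in the Euclidean norm. For fixed $\gamma<1/2$ and every $1\le s\le\gamma n$, the worst case is $2^{2^{\Theta(n^2)}}$. For sparse nonnegative vectors it is at most $2^{O(n\log n)}$. The construction also gives a strictly feasible linear matrix inequality of order $n$, with bounded integer data, all of whose solutions have norm $2^{2^{\Omega(n^2)}}$. The order $n^2$ of the top exponent is optimal. In Khachiyan's classical example that exponent is linear in $n$.

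**Keywords:** low-rank semidefinite matrix recovery, $s$-semigoodness, stability constants, lower bound, size of solutions of semidefinite programs

## 1 Introduction

This paper concerns the cost of passing from exact to stable recovery of a low-rank positive semidefinite matrix. Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$ with the trace inner product, and let $\mathcal A:\mathbb S^n\to\mathbb R^m$ be linear. The problem

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal AX=b,\ X\succeq0\tag{1}$$

is usually replaced by the semidefinite program (SDP)

$$\min\ \operatorname{tr}X\quad\text{s.t.}\quad \|\mathcal AX-b\|\le\varepsilon,\ X\succeq0,\tag{2}$$

with $\varepsilon=0$ for exact data. Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_{op}$ are the nuclear, Frobenius and operator norms.

Kong, Sun and Xiu [8] call $\mathcal A$ *$s$-semigood* if (2) with $\varepsilon=0$ recovers every $W\succeq0$ of rank at most $s$. By transferring the vector theory of Juditsky, Kılınç Karzan and Nemirovski [4], they show that this is equivalent to a condition $SG_{s,\beta}(\zeta,\theta)$ for *some* $\zeta<1$ and *some* finite $\theta,\beta$ [8, Theorem 3.3]. Their Theorem 4.1 then gives

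$$\|X-W\|_*\le\frac{2\beta(\vartheta+\varepsilon)+2(1+\zeta\theta)\|W-W^s\|_*+(1+\zeta)\upsilon}{1-\zeta}.\tag{3}$$

Here $W$ is feasible for (2) and $W^s$ is its best approximation of rank at most $s$. The matrix $X\succeq0$ has residual at most $\vartheta$ and trace at most $\upsilon$ above the optimal value.

We ask how far this theory can be made quantitative. Say that $\mathcal A$ has *height* at most $H$ if each coordinate of $\mathcal AX$ is a linear form in the entries $X_{ij}$, $i\le j$, with integer coefficients of absolute value at most $H$. For sparse nonnegative vectors, Cramer's rule bounds $\beta$, $\theta$ and $1/(1-\zeta)$ by $(nH)^{O(n)}$. Three results show that matrices behave very differently.

**The Example** Let $s\ge1$, $q\ge2$, $n\ge2s+60q$ and $\delta=2^{-2^{q^2}}$. We construct an $s$-semigood $\mathcal A$ of height at most $n^4$ with $m\le7sn+3600q^2$. It recovers $W_0=\operatorname{Diag}(I_s,0)$ exactly. Yet from exact measurements of $W_0+(\delta/n)I$, the SDP returns a matrix of trace at most $1/10$ (Theorem 4.2).

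**The Optimal Order** For height at most $n^4$, fixed $\gamma<1/2$ and $1\le s\le\gamma n$, the worst-case size of the constants is $2^{2^{\Theta(n^2)}}$. This includes $s=1$. With at most $m$ measurements, where $14sn\le m\le n^2$, the top exponent lies between $\Omega(m)$ and $O(m\log n)$ (Corollary 4.5).

**Large Solutions of Semidefinite Programs** For every $q\ge2$ there is a strictly feasible linear matrix inequality of order $12q$, with integer data bounded by 20, whose solutions all have norm at least $2^{2^{q^2}}$ (Corollary 2.4).

Null space characterizations of semidefinite recovery also appear in [3, 9]. Good stability constants are known for random measurements [5], and Sun and Xu [15] study optimal condition numbers. Kech [6] proves stability whenever the feasible point is always unique, and leaves the constant unestimated. We know of no earlier determination of the worst case.

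The closest work concerns general SDPs. Khachiyan's example (see [10, 12]) writes $y_{k+1}\ge y_k^2$ as a $2\times2$ block and so forces solutions of size $2^{2^{\Theta(n)}}$. Tarasov and Vyalyi [16] simulate arithmetic circuits with a bounded number of rows per gate. Pataki and Touzov [10] trace such hierarchies to facial reduction, which takes at most $n$ steps. To our knowledge all earlier examples have top exponent $O(n)$. The upper bound of Porkolab and Khachiyan [11], for bounded data and $m$ constraints, has top exponent $O(\min\{m,n^2\}\log n)$.

Our new step is to perform about $q^2$ successive squarings with only $O(q)$ rows. The squares sit inside one matrix product, in an arrangement adapted from Strassen's degeneration of matrix multiplication [14]. A self-dual system, in the spirit of [7], then forces that product to be computed exactly.

Section 2 gives this construction. Section 3 turns it into $s$-semigood transformations. Section 4 proves the lower and upper bounds, and Section 5 concludes.

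## 2 The Squaring Property

Fix $q\ge2$ and put $K=q^2$, $N=12q$ and $\delta=2^{-2^K}$. For $x\in\mathbb R^K$ and $0\le i,j<q$, write $x(i,j)=x_k$, where $k=jq+i+1$.

**Definition 2.1** *Index rows and columns from zero. Let $M(x)\in\mathbb R^{q\times2q}$ and $M'(x)\in\mathbb R^{2q\times3q}$ have entries*

$$M(x)_{i,\,i+j}=M'(x)_{i+j,\,i+2j}=x(i,j)$$

*and zeros elsewhere. Put $\mathcal F(x)=[\,M(x)^T\ \ M'(x)\,]\in\mathbb R^{2q\times4q}$.*

*For $Y\in\mathbb S^{4q}$ define $c(Y)\in\mathbb R^K$ as follows. Its first coordinate is zero. For $k=jq+i+1<K$, its coordinate $k+1$ is the entry $(i,i+2j)$ of the upper right $q\times3q$ block of $Y$. Put $Q(x)=c(\mathcal F(x)^T\mathcal F(x))$.*

Thus $Q(x)$ lists entries of $M(x)M'(x)$ in distinct positions. The next lemma shows that $Q$ acts like a chain of squarings.

**Lemma 2.2** *The equation $x=\frac1{10}e_1+Q(x)$ has a solution $\hat x$ with $\|\hat x\|\le1/8$ and $0<\hat x_K\le\delta$.*

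**Proof** The entry $(i,i+2j)$ of $M(x)M'(x)$ is the sum of the products $x(i,j')\,x(i'',j'')$ with $i+j'=i''+j''$ and $j'+j''=2j$. The choice $j'=j''=j$ gives $x(i,j)^2$. In every other term, $j'$ or $j''$ exceeds $j$. Hence

$$Q_{k+1}(x)=x_k^2+\big(\text{a sum of monomials, each containing some }x_l\text{ with }l>k\big).\tag{4}$$

Both $M$ and $M'$ are isometries for the Frobenius norm, and

$$M(x)M'(x)-M(u)M'(u)=M(x-u)M'(x)+M(u)M'(x-u).$$

Therefore

$$\|Q(x)-Q(u)\|\le(\|x\|+\|u\|)\,\|x-u\|.\tag{5}$$

Since $\frac1{10}+\frac1{64}<\frac18$, the map $x\mapsto\frac1{10}e_1+Q(x)$ is a contraction of $\{x\ge0:\|x\|\le1/8\}$ into itself. Let $\hat x$ be its fixed point. Then $\hat x_1=1/10$, and (4) gives $\hat x_{k+1}\ge\hat x_k^2>0$.

For the upper bound, fix $1\le k<K$. Write $\hat x=u+v$, where $u$ keeps the first $k$ coordinates. The vector $v$ is the part of $Q(\hat x)$ in the coordinates beyond $k$. By (4), the same part of $Q(u)$ is $\hat x_k^2e_{k+1}$. So (5) gives $\|v\|\le\hat x_k^2+\|v\|/4$, and hence $2\hat x_{k+1}\le(2\hat x_k)^2$. As $2\hat x_1\le1/4$, we obtain $2\hat x_K\le4^{-2^{K-1}}=\delta$. □

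We next enforce this nonconvex equation by linear and semidefinite constraints. Define $D(y)\in\mathbb S^{4q}$ by $\langle D(y),Y\rangle=2\langle y,c(Y)\rangle$ for all $Y$. It carries $y_2,\dots,y_K$ in the positions read by $c$ and in their mirror images, and is zero elsewhere. In particular $\|D(y)\|_{op}\le\|y\|$. The adjoint $\mathcal F^*$ satisfies $\mathcal F^*\mathcal F(x)=2x$, so $\mathcal F$ and $\mathcal F^*$ have norm $\sqrt2$.

Let $\mathcal L\subset\mathbb S^N$ be the linear space of all $Z=\operatorname{Diag}(P,S)$ with

$$P=\begin{pmatrix}\tau I_{2q}&\mathcal F(x)\\ \mathcal F(x)^T&Y\end{pmatrix},\qquad S=\begin{pmatrix}T&-R\\-R^T&\tau I_{4q}+D(y)\end{pmatrix},$$

subject to

$$x=\tfrac{\tau}{10}e_1+c(Y),\qquad y=\mathcal F^*(R),\qquad 5(\operatorname{tr}T+\operatorname{tr}Y)=y_1.\tag{6}$$

The number $\tau=\tau(Z)$ and each $x_k=x_k(Z)$ are entries of $Z$, and each $y_k$ is a sum of two entries of $R$. So $\mathcal L$ is cut out by equations of height at most 10.

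**Theorem 2.3** *The following statements hold.*

*a) The positive semidefinite matrices in $\mathcal L$ are the nonnegative multiples of one matrix $\hat Z$. Its entries lie in $[-1,1]$, and it satisfies $\tau(\hat Z)=1$ and $0<x_K(\hat Z)\le\delta$.*

*b) There is $Z'\in\mathcal L$ with $x_K(Z')=0$ and $Z'\succeq-3\delta I$. Its entries lie in $[-1,1]$, and it has the same diagonal as $\hat Z$.*

**Proof** Take two tuples that satisfy the first two equations of (6), and mark one with tildes. Then

$$\begin{aligned}\langle P,\tilde S\rangle&=\tau\operatorname{tr}\tilde T+\tilde\tau\operatorname{tr}Y-2\langle\tilde y,\,x-c(Y)\rangle\\&=\tau\operatorname{tr}\tilde T+\tilde\tau\operatorname{tr}Y-\tau\tilde y_1/5.\end{aligned}\tag{7}$$

If the third equation holds too, this equals $\tilde\tau\operatorname{tr}Y-\tau\operatorname{tr}\tilde Y$. Consequently

$$\langle P,\tilde S\rangle+\langle\tilde P,S\rangle=0\qquad\text{for all }Z,\tilde Z\in\mathcal L.\tag{8}$$

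We first construct $\hat Z$. Put $F=\mathcal F(\hat x)$. The linear map $y\mapsto\mathcal F^*(FD(y))$ has norm at most $2\|\hat x\|\le1/4$. Hence the equation

$$y=2\hat x+\mathcal F^*(FD(y))\tag{9}$$

has a unique solution $\hat y$, and $\|\hat y\|\le1/3$. In particular $\Lambda=I+D(\hat y)$ is positive definite. Define

$$\hat P=\begin{pmatrix}I\\F^T\end{pmatrix}\begin{pmatrix}I&F\end{pmatrix},\qquad \hat S=\begin{pmatrix}F\\-I\end{pmatrix}\Lambda\begin{pmatrix}F^T&-I\end{pmatrix}.$$

These positive semidefinite matrices have the required form, with $\tau=1$, $Y=F^TF$ and $R=F\Lambda$. The first two equations of (6) are Lemma 2.2 and (9). Since $\hat P\hat S=0$, the third follows from (7). Thus $\hat Z=\operatorname{Diag}(\hat P,\hat S)$ lies in $\mathcal L$, and $x_K(\hat Z)=\hat x_K$. Its diagonal entries are at most 1, because $\operatorname{tr}T+\operatorname{tr}Y=\hat y_1/5<1$. So all its entries lie in $[-1,1]$.

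Now let $Z\in\mathcal L$ be positive semidefinite. By (8), both $\langle P,\hat S\rangle$ and $\langle\hat P,S\rangle$ vanish. As $\Lambda\succ0$, this gives

$$P\begin{pmatrix}F\\-I\end{pmatrix}=0,\qquad S\begin{pmatrix}I\\F^T\end{pmatrix}=0.$$

The first identity gives $\mathcal F(x)=\tau F$ and $Y=\tau F^TF$. The second gives $R=F(\tau I+D(y))$ and $T=RF^T$. Then $y=2\tau\hat x+\mathcal F^*(FD(y))$, which forces $y=\tau\hat y$. Hence $Z=\tau\hat Z$, and a) is proved.

For b), let $E\in\mathcal L$ be given by $\tau=0$, $x=e_K$, $Y=D(e_K)$ and $S=0$. It has six nonzero entries. They are off the diagonal, equal to 1, and lie in positions where $\hat Z$ equals $\hat x_K$. Since $\|E\|_{op}\le\sqrt6$, the matrix $Z'=\hat Z-\hat x_KE$ has the stated properties. □

**Corollary 2.4** *For every $q\ge2$ there are $A_0,\dots,A_k\in\mathbb S^{12q}$, with integer entries in $[-20,20]$, such that $\sum_iz_iA_i\succeq I$ is strictly feasible and every solution has $z_0\ge2^{2^{q^2}}$.*

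**Proof** Let $A_1,\dots,A_k$ represent twice the equations of $\mathcal L$, and let $A_0$ represent twice the entry $x_K$. By Theorem 2.3, no nonzero positive semidefinite matrix is orthogonal to all the $A_i$. By separation, their span contains a positive definite matrix, which gives strict feasibility. Pairing any solution with $\hat Z$ gives $2z_0\hat x_K\ge\operatorname{tr}\hat Z\ge2$. □

## 3 S-semigood Transformations

We begin with the definition and its null space form. Write $n_+(Z)$ for the number of positive eigenvalues of $Z$.

**Definition 3.1** *The transformation $\mathcal A$ is $s$-semigood if every $W\succeq0$ of rank at most $s$ is the unique solution of (2) with $b=\mathcal AW$ and $\varepsilon=0$.*

**Lemma 3.2** ([8, Theorem 3.5]) *$\mathcal A$ is $s$-semigood if and only if every nonzero $\Delta\in\ker\mathcal A$ with $n_+(\Delta)\le s$ has negative trace.*

**Proof** Suppose $X\ne W$ is feasible and $\operatorname{tr}X\le\operatorname{tr}W$. Then $\Delta=W-X\preceq W$ violates the condition. Conversely, the positive and negative parts of a violating $\Delta$ form such a pair $W,X$. □

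Fix $s\ge1$ and $n\ge2s+60q$. Choose a prime $p$ with $n<p\le2n$. Let $v_{t,j}$ be the residue of $t^{j-1}$ modulo $p$ of least absolute value, so that $|v_{t,j}|\le n$. For any $k$ distinct values $t\in\{1,\dots,n\}$, the matrix $(v_{t,j})$ with $1\le j\le k$ is nonsingular, because modulo $p$ it is a Vandermonde matrix.

Put $r=s+2N-2$ and $h=nN^2$. Since $N\le n/5$, we have $h\le n^3/25$. From now on matrices are indexed from one. As in Roth's rank-metric codes [13], we encode the rows of $Z\in\mathcal L$ on the diagonals of an $r\times r$ matrix $B(Z)$:

$$B(Z)_{t,\,t+i-1}=\sum_{j=1}^Nv_{t,j}Z_{ij}\qquad(1\le i\le N,\ \ 1\le t\le s+N-1).$$

All other entries of $B(Z)$ are zero. Define two matrices of order $2r$:

$$\tilde B(Z)=\begin{pmatrix}0&B(Z)\\B(Z)^T&0\end{pmatrix},\qquad G(Z)=\tau(Z)\big(n^4\operatorname{Diag}(I_s,0)-hI\big)+\tilde B(Z).$$

**Lemma 3.3** *Every nonzero $Z\in\mathcal L$ has $n_+(G(Z))\ge s$. If the entries of $Z$ lie in $[-1,1]$, then $\|\tilde B(Z)\|_{op}\le h$.*

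**Proof** If $\tau>0$, the leading $s\times s$ block of $G(Z)$ is positive definite. If $\tau<0$, so is the trailing $r\times r$ block.

If $\tau=0$, then $n_+(G(Z))=\operatorname{rank}B(Z)$. Take the first nonzero row of $Z$. At most $N-1$ of the $s+N-1$ numbers encoding it vanish, and all lower diagonals of $B(Z)$ are zero. So $B(Z)$ has a nonsingular triangular submatrix of order $s$.

For the last claim, $B(Z)$ is a sum of $N$ diagonals, each with entries bounded by $nN$. □

Put $n_0=2r+N+1\le2s+60q$, and consider the following linear equations on $\Delta\in\mathbb S^n$.

- **(E1)** The leading block of order $n_0$ has the form $\operatorname{Diag}(G(Z),-Z,-u)$, with $Z\in\mathcal L$ and $u\in\mathbb R$.
- **(E2)** Outside that block, $\Delta_{ij}=0$ whenever $i=j$ or $i+j\le2n_0$.
- **(E3)** For each $k>2n_0$ and $1\le l\le s$, we have $\sum_{i<j,\ i+j=k}v_{i,l}\Delta_{ij}=0$.
- **(E4)** $x_K(Z)=0$ and $u=0$.
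- **(E4′)** The trace of the leading block equals $-x_K(Z)$.

Equations (E2) and (E3) follow the antidiagonal construction of Chen et al. [2] and keep the number of measurements small. Let $\mathcal A$ consist of a maximal independent subfamily of the linear forms in (E1)–(E4). Define $\mathcal A'$ in the same way, with (E4′) in place of (E4).

**Theorem 3.4** *Let $s\ge1$, $q\ge2$ and $n\ge2s+60q$. Then $\mathcal A$ and $\mathcal A'$ are $s$-semigood and have height at most $n^4$. Each uses at most $\min\{n^2,\ 7sn+3600q^2\}$ measurements.*

**Proof** The bound on the height is read off from the equations, and the bound $n^2$ follows from independence. There are at most $n_0^2$ positions with $i\le j$ and $i+j\le2n_0$, so at most $n_0^2$ independent forms involve only these positions. At most $(2s+1)n$ forms remain. Finally, $n_0^2\le4sn+3600q^2$.

Let $\Delta\ne0$ lie in either kernel. Suppose first that it has a nonzero entry with $i+j>2n_0$, and let $k$ be the largest such sum. By (E2) and (E3), there is a set $J$ of $s+1$ indices $i<k/2$ with $\Delta_{i,k-i}\ne0$. By the maximality of $k$, the principal submatrix on $J\cup(k-J)$ has the form

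$$\begin{pmatrix}*&C\\C^T&0\end{pmatrix},$$

with $C$ triangular and nonsingular. Such a matrix has $s+1$ positive eigenvalues, so $n_+(\Delta)>s$.

Otherwise $\Delta=\operatorname{Diag}(G(Z),-Z,-u,0)$. Here $Z\ne0$, since $Z=0$ forces $u=0$ under both (E4) and (E4′). Lemma 3.3 gives $n_+(\Delta)\ge s+n_+(-Z)$. If $n_+(\Delta)\le s$, then $Z\succeq0$, and so $x_K(Z)>0$ by Theorem 2.3. This is impossible under (E4), and it gives $\operatorname{tr}\Delta<0$ under (E4′). Lemma 3.2 finishes the proof. □

## 4 Exact but Unstable Recovery

We recall the three conditions of [8, Definition 3.2].

**Definition 4.1** *Let $0<\zeta<1$, $\theta\ge1$ and $\beta\ge0$. The transformation $\mathcal A$ satisfies $SG_{s,\beta}(\zeta,\theta)$ if, for all $\Delta\in\mathbb S^n$ with eigenvalues $\lambda_i$ and all index sets $J$ with $|J|\le s$,*

$$\sum_{i\in J}\lambda_i\le\beta\|\mathcal A\Delta\|+\zeta\sum_{i\notin J}\max\{-\lambda_i,\theta\lambda_i\}.\tag{10}$$

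*Condition $SG_s(\zeta,\theta)$ requires (10) only when $\mathcal A\Delta=0$. Condition $SG_{s,\beta}(\zeta)$ requires it only when $\lambda_i\le0$ for all $i\notin J$.*

Our main theorem treats the three sources of error in (3) in turn.

**Theorem 4.2** *Let $s\ge1$, $q\ge2$, $n\ge2s+60q$ and $\delta=2^{-2^{q^2}}$. Let $\mathcal A,\mathcal A'$ be the $s$-semigood transformations of Theorem 3.4, and let $W_0=\operatorname{Diag}(I_s,0)\in\mathbb S^n$.*

*1) The matrix $W=W_0+(\delta/n)I$ has $\|W-W^s\|_*\le\delta$. Every solution of (2) with $b=\mathcal AW$ and $\varepsilon=0$ has trace at most $1/10$. If $\mathcal A$ satisfies $SG_s(\zeta,\theta)$, then $\theta\ge1/(2\delta)$.*

*2) Every solution of (2) with $b=\mathcal AW_0$ and $\varepsilon=\delta$ has trace at most $1/10$. If $\mathcal A$ satisfies $SG_{s,\beta}(\zeta)$, then $\beta\ge1/(2\delta)$.*

*3) There is $X\succeq0$ with $\mathcal A'X=\mathcal A'W_0$, $\operatorname{tr}X\le\operatorname{tr}W_0+\delta$ and $\|X-W_0\|_*\ge s-1/10$. If $\mathcal A'$ satisfies any of the three conditions, then $1/(1-\zeta)\ge1/(2\delta)$.*

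*In 1) and 2) the nuclear norm error is therefore at least $s-1/10$. The bounds on $\theta$ and $\beta$ also apply to the stronger condition $SG_{s,\beta}(\zeta,\theta)$.*

**Proof** For $Z\in\{\hat Z,Z'\}$ and $u\ge0$, put

$$X(Z,u)=n^{-4}\operatorname{Diag}\big(hI-\tilde B(Z),\,Z,\,u,\,0\big).$$

Its first block is positive semidefinite by Lemma 3.3. Since $\tau(Z)=1$, we have

$$W_0-X(Z,u)=n^{-4}\operatorname{Diag}(G(Z),-Z,-u,0).\tag{11}$$

Moreover, $\operatorname{tr}X(Z,0)\le n^{-4}(2rh+N)\le n^{-3}h\le1/25$.

1) Let $X=X(Z',0)+(\delta/n)I$. Then $X\succeq0$ by Theorem 2.3 b), and $\operatorname{tr}X\le1/25+\delta\le1/10$. By (11), $\Delta=W-X$ lies in $\ker\mathcal A$. So $X$ is feasible, which bounds the optimal value.

Let $J$ index the $s$ largest eigenvalues of $\Delta$. Their sum is at least $\langle W_0,\Delta\rangle\ge9/10$. Since $\Delta\preceq W$, every other eigenvalue is at most $\delta/n$. Since $\Delta\succeq-X$, the negative eigenvalues have total absolute value at most $1/10$. Thus (10) gives $9/10\le1/10+\theta\delta$.

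2) Let $X=X(\hat Z,0)\succeq0$. The matrix $\Delta=W_0-X$ satisfies every equation of $\mathcal A$ except $x_K=0$. Hence $\|\mathcal A\Delta\|\le n^{-4}\hat x_K\le\delta$, and $X$ is feasible. Choose $J$ as in 1). The eigenvalues outside $J$ are now nonpositive, and (10) gives $9/10\le\beta\delta+1/10$.

3) Choose $u$ so that $X=X(\hat Z,u)$ has trace $s+n^{-4}\hat x_K$. Then $u>0$ and $X\succeq0$. By (11), $\Delta=W_0-X$ lies in $\ker\mathcal A'$.

Let $J$ index the positive eigenvalues of $\Delta$, so that $|J|\le s$. Their sum $a$ satisfies $a\ge\langle W_0,\Delta\rangle=s-shn^{-4}\ge s-1/10$. The negative eigenvalues have total absolute value at most $a+\delta$. Hence (10) gives $a\le\zeta(a+\delta)$, and so $1-\zeta\le2\delta$. □

To show that these examples have the largest possible order, we use a standard quantifier elimination bound.

**Lemma 4.3** (from [1, Theorem 14.16]) *Consider a subset of $\mathbb R^{\nu+1}$ given by polynomial equations and strict or weak inequalities. Suppose that their degrees are at most $d$, where $d\ge2$, and that their coefficients are integers of bit size at most $\ell$. Then its projection $\Sigma$ to the last coordinate is described by sign conditions on integer polynomials of bit size $\ell d^{O(\nu)}$.*

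If $\inf\Sigma$ is finite, it is a root of one of the nonzero polynomials in this description. If it is also positive, Cauchy's root bound gives $|\log\inf\Sigma|\le\ell d^{O(\nu)}$.

**Theorem 4.4** *Let $n\ge2$, $1\le s\le n$ and $m\le n^2$. If $\mathcal A:\mathbb S^n\to\mathbb R^m$ is $s$-semigood and has height at most $H$, then it satisfies $SG_{s,\beta}(\zeta,\theta)$ with*

$$\max\{\beta,\ \theta,\ 1/(1-\zeta)\}\le(2H)^{2^{O(\min\{n^2,\ m\log n\})}}.$$

*The implied constant is absolute.*

**Proof** Define

$$\sigma=\min\big\{\|\mathcal A(W-X)\|:\ W,X\succeq0,\ WX=0,\ \operatorname{rank}W\le s,\ \operatorname{tr}W=1,\ \operatorname{tr}X\le1\big\}.\tag{12}$$

By compactness and Lemma 3.2, $\sigma>0$. With $\alpha=n^3H$ we have $\|\mathcal A\Delta\|\le\alpha\|\Delta\|_*$ for all $\Delta$. We claim that (10) holds with

$$\beta=2/\sigma,\qquad\theta=\frac1{1-\zeta}=1+\frac{2\alpha}{\sigma}.\tag{13}$$

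Given $\Delta$ and $J$, split the spectral decomposition as $\Delta=\Delta_1+\Delta_2-\Delta_3$. Here $\Delta_1$ carries the positive eigenvalues in $J$, $\Delta_2$ the other positive ones, and $-\Delta_3$ the negative ones. Put $a_i=\operatorname{tr}\Delta_i$. Since $\zeta<1$, it suffices to show that

$$a_1\le\beta\|\mathcal A\Delta\|+\zeta\theta a_2+\zeta a_3.$$

We may assume $a_1>\zeta a_3$. Then $(\Delta_1/a_1,\ \zeta\Delta_3/a_1)$ is feasible in (12), so

$$\sigma a_1\le\|\mathcal A\Delta\|+\alpha a_2+\alpha(1-\zeta)a_3\le\|\mathcal A\Delta\|+\alpha a_2+\sigma a_1/2.$$

As $\zeta\theta=2\alpha/\sigma$, the claim follows. It remains to bound $\sigma$ from below, which we do in two ways.

First write $W=UU^T$ and $X=VV^T$, with $U\in\mathbb R^{n\times s}$, $V\in\mathbb R^{n\times n}$ and $U^TV=0$. Lemma 4.3 applies to $\sigma^2$ with $d=4$, $\nu\le2n^2$ and $\ell=O(\log(nH))$. This gives the exponent $O(n^2)$.

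For the second bound we eliminate $X$. Let $(W,X_0)$ attain (12), and let $s'=\operatorname{rank}W$. Write $W=U\operatorname{Diag}(\omega)U^T$, where

$$U^TU=I_{s'},\qquad\omega\ge0,\qquad\textstyle\sum_i\omega_i=1,\tag{14}$$

and put $\Pi=I-UU^T$. On $\{X\succeq0:\operatorname{tr}X=1\}$, the function $f(X)=\frac12\|\mathcal A(W-\Pi X\Pi)\|^2$ has minimum $\sigma^2/2$, attained at $X_0+(1-\operatorname{tr}X_0)W$.

For $\eta>0$, let $X_\eta\succ0$ minimize $f-\eta\log\det$ on this set. Since $-\log\det\ge0$ there, comparison with any fixed positive definite $X$ shows that $f(X_\eta)\to\sigma^2/2$ as $\eta\to0$. Put $y=\mathcal A(W-\Pi X_\eta\Pi)$. The Lagrange condition provides $t\in\mathbb R$ such that $X_\eta=\eta\Gamma^{-1}$, where $\Gamma=tI-\Pi(\mathcal A^*y)\Pi$. Thus

$$\eta>0,\qquad\Gamma\succ0,\qquad\eta\operatorname{tr}\Gamma^{-1}=1,\qquad y=\mathcal A(W-\eta\Pi\Gamma^{-1}\Pi).\tag{15}$$

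Conversely, every solution $(U,\omega,y,t,\eta)$ of (14) and (15) gives a pair $(W,\eta\Pi\Gamma^{-1}\Pi)$ that is feasible in (12). So $\sigma^2$ is the infimum of $\|y\|^2$ over these solutions.

Express $\Gamma\succ0$ by leading minors and clear denominators. The resulting system has $d=O(n)$, $\ell=O(n\log(nH))$ and $\nu=O(m+sn)$. Finally, a matrix whose trailing block of order $n-s$ vanishes has at most $s$ eigenvalues of each sign. By Lemma 3.2, $\mathcal A$ is injective on such matrices, so $m\ge sn/2$. Lemma 4.3 now gives the exponent $O(m\log n)$. □

Let $\kappa(\mathcal A)$ be the infimum of $\max\{\beta,\theta,1/(1-\zeta)\}$ over the parameters for which $SG_{s,\beta}(\zeta,\theta)$ holds. Let $\kappa(n,s,m)$ be its maximum over the $s$-semigood transformations on $\mathbb S^n$ that have height at most $n^4$ and at most $m$ measurements.

**Corollary 4.5** *Fix $0<\gamma<1/2$, and let $n$ be sufficiently large.*

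*a) Uniformly for $1\le s\le\gamma n$, we have $\log\log\kappa(n,s,n^2)=\Theta(n^2)$.*

*b) If $s\ge1$ and $14sn\le m\le n^2$, then $c_1m\le\log\log\kappa(n,s,m)\le c_2m\log n$, with absolute constants $c_1,c_2>0$.*

**Proof** The upper bounds are Theorem 4.4. The lower bounds follow from Theorems 3.4 and 4.2. For a), take $q=\lfloor(1-2\gamma)n/60\rfloor$. For b), take $q=\lfloor\sqrt{m/7200}\rfloor$. Then $7sn+3600q^2\le m$ and $2s+60q\le n/7+n/\sqrt2<n$. □

**Remark 4.6** For sparse nonnegative vectors, (13) holds with the vector analogue of (12). That $\sigma$ is at least the corresponding minimum in the $\ell_\infty$ norm. For each support, this minimum is the positive value of a linear program in $n+1$ variables. Cramer's rule gives $\sigma\ge1/((n+1)!\,H^{n+1})$, which proves the bound $(nH)^{O(n)}$ quoted in Section 1.

**Remark 4.7** Corollary 2.4 is also optimal, up to the constant in the top exponent. After dependent matrices are discarded, a feasible inequality $\sum_iz_iA_i\succeq C$ of order $n$ becomes the quadratic system $\sum_iz_iA_i-C=VV^T$ in $O(n^2)$ variables. For bounded integer data, Lemma 4.3 gives a solution of norm $2^{2^{O(n^2)}}$.

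## 5 Conclusion

We have shown that $s$-semigoodness alone guarantees stability constants no better than $2^{2^{\Theta(n^2)}}$ for transformations of height at most $n^4$, already for rank one. Constants of this order always suffice. So the transfer from vectors to matrices preserves the form of the error bound (3), but not the size of its constants, and a practical guarantee needs a further quantitative assumption. When $m$ is much smaller than $n^2$, our bounds on the top exponent differ by a factor of order at most $\log n$. We do not know whether that factor is needed.
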